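# ON STRONG CONE-SADDLE POINTS AND THE CONES THAT ADMIT THEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the convex cones $C$ in a Fréchet space for which every $C$-subconcavelike-subconvexlike function on a product of compact sets, $C$-upper semicontinuous in its first variable and $C$-lower semicontinuous in its second, has a strong (Pareto) saddle point. This happens exactly when, for every countable subset of $C\setminus(-C)$, some functional of the dual cone is positive on that subset. In a separable Fréchet space, the customary assumption that $C$ has a strictly positive functional is therefore necessary. For the positive cone of $\mathbb R^{\mathbb N}$, existence fails even for concave-affine functions on compact convex sets. We also settle the question for cones with nonempty interior in arbitrary topological vector spaces.

## 1. INTRODUCTION

Let $Z$ be a real topological vector space and let $C\subseteq Z$ be a convex cone containing the origin. Put $l(C)=C\cap(-C)$. We write $z_1\le_C z_2$ if $z_2-z_1\in C$, and $z_1<_C z_2$ if $z_2-z_1\in C\setminus l(C)$. Given nonempty sets $A,B$ and $\varphi:A\times B\to Z$, the strong vector equilibrium problem is:

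$$\text{(VEP)}\qquad\text{find }\bar a\in A\text{ such that }\varphi(\bar a,b)\not<_C0\text{ for all }b\in B.$$

A closely related problem concerns a function $f:X\times Y\to Z$:

$$\text{(SP)}\qquad\text{find }(\bar x,\bar y)\text{ such that }f(\bar x,\bar y)\not<_C f(x,\bar y)\text{ and }f(\bar x,y)\not<_C f(\bar x,\bar y)\text{ for all }x\in X,\ y\in Y.$$

Its solutions are called *strong $C$-saddle points*. If $C\setminus l(C)$ is replaced by $\operatorname{int}C$, one obtains the weak $C$-saddle points.

These notions go back to Shapley [8] for matrix games, and were developed by Nieuwenhuis [7] and Tanaka [10, 11]. Capătă and Kassay [3, Theorem 4.3] proved that a weak $C$-saddle point exists if $\operatorname{int}C\neq\emptyset$, the sets $X,Y$ are compact, and $f$ is $C$-upper semicontinuous in $x$, $C$-lower semicontinuous in $y$ and $C$-subconcavelike-subconvexlike. The usual route to strong solutions (see, e.g., [1, 8]) is to scalarize by an element of
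$$C^{\#}=\{u\in C^*\mid u(c)>0\text{ for all }c\in C\setminus l(C)\},$$
where $C^*$ is the cone of continuous linear functionals that are nonnegative on $C$. This requires $C^\#\ne\emptyset$, and it leaves open whether that requirement comes from the method or from the problem. We therefore ask:

*For which cones does the theorem of Capătă and Kassay hold with "strong" in place of "weak"?*

The question makes sense without interior points. Fishburn's lexicographic games [6] show that a cone which is not closed can fail. We know of no earlier characterization, and of no earlier counterexample with a closed cone.

We answer the question for all convex cones in Fréchet spaces, and for all convex cones with nonempty interior. Section 2 contains the main result (Theorem 2.4). In a complete metrizable space, it builds a concave-affine function without strong saddle points from any cone that violates a simple geometric condition. Section 3 gives the result on (VEP) needed for the converse in nonseparable spaces. Section 4 contains the characterizations (Theorems 4.2 and 4.5). It also shows that a Fréchet space is normable exactly when the strong saddle point theorem holds for all of its closed convex cones.

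## 2. A NECESSARY CONDITION FOR STRONG SADDLE POINTS

We begin with the notions used below. Compact sets are always assumed nonempty. We often use that $z_1<_Cz_2\le_Cz_3$ implies $z_1<_Cz_3$.

**Definition 2.1.** (i) A function $F$ from a topological space into $Z$ is *$C$-upper semicontinuous* ($C$-usc) if, for every point $x$ and every neighborhood $V$ of $0\in Z$, one has $F(x')\in F(x)+V-C$ for all $x'$ near $x$. It is *$C$-lower semicontinuous* ($C$-lsc) if $-F$ is $C$-usc.

(ii) A function $f:X\times Y\to Z$ is *$C$-subconcavelike in its first variable* if, for every neighborhood $V$ of $0$, all $x_1,x_2\in X$ and every $\lambda\in(0,1)$, there is $x\in X$ such that
$$f(x,y)\in\lambda f(x_1,y)+(1-\lambda)f(x_2,y)+V+C\quad\text{for all }y\in Y.$$
It is *$C$-subconcavelike-subconvexlike* if, in addition, $-f$ is $C$-subconcavelike in its second variable.

**Remark 2.2.** If $\operatorname{int}C\ne\emptyset$, part (ii) agrees with [3, Definition 2.6], where the error is a vector $l\in\operatorname{int}C$. Indeed, $-l+C$ is a neighborhood of $0$, and every neighborhood of $0$ contains such a vector $-l$. Note also that if $X$ is convex and each $f(\cdot,y)$ is concave with respect to $\operatorname{cl}C$, then $f$ is $C$-subconcavelike in its first variable, because $\operatorname{cl}C\subseteq V+C$.

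**Definition 2.3.** The cone $C$ has the *strong saddle point property* if, for all compact spaces $X,Y$, a strong $C$-saddle point exists for every $f:X\times Y\to Z$ such that

(i) $f$ is $C$-usc in its first variable and $C$-lsc in its second variable;

(ii) $f$ is $C$-subconcavelike-subconvexlike.

We shall compare this property with the following condition on rays:

$$\text{(R)}\qquad\text{for some neighborhood }U\text{ of }0,\text{ the set }U-C\text{ contains no ray }\mathbb R_+c\text{ with }c\in C\setminus l(C).$$

Recall that an *F-space* is a complete metrizable topological vector space, and that a *Fréchet space* is a locally convex F-space. The topology of an F-space is given by a complete F-norm $|\cdot|$, which is subadditive and satisfies $|tz|\le|z|$ for $-1\le t\le1$.

**Theorem 2.4.** *Let $Z$ be an F-space and let $C\subseteq Z$ be a convex cone that does not satisfy* (R). *Then there are compact convex metrizable subsets $X,Y$ of locally convex spaces and a function $f:X\times Y\to Z$ such that*

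(i) *for each $y\in Y$, the function $f(\cdot,y)$ is $C$-usc and concave with respect to $\operatorname{cl}C$;*

(ii) *for each $x\in X$, the function $f(x,\cdot)$ is continuous and affine;*

(iii) *$f$ has no strong $C$-saddle point.*

The following picture may help in reading the proof. The minimizing player posts a price $p_n$ for a good $c_n$, in units of a good $c_0$. A mechanism resembling the lexicographic games of [6] rules out zero prices. The maximizing player may then borrow $c_0$ and pass the debt from each level $n$ to the next forever, a device familiar from infinite-horizon economics [9]. But if he does so, his opponent profits by stopping the chain at a remote level.

*Proof.* Since (R) fails for $U=\{z\mid |z|<4^{-n}\}$, there are $c_n\in C\setminus l(C)$ and $d_{nj}\in Z$ such that
$$|d_{nj}|<4^{-n},\qquad jc_n\le_C d_{nj}\qquad(n,j\ge1).\tag{1}$$
In particular, $d_{nj}\in C$. Fix any $c_0\in C\setminus l(C)$. For $n\ge1$ put $\varepsilon_n=2^{-n-3}$, so that $\sum_n\varepsilon_n=1/8$. Choose $\kappa_n\in(0,2^{-n}]$ with $|\kappa_nc_i|\le2^{-n}$ for $0\le i\le n$.

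*The construction.* Let $X$ consist of all families $x=(s_n,m_n,w_{nj})_{n,j\ge1}$ of numbers in $[0,1]$ such that
$$\sum_{j}w_{nj}\le m_n\quad\text{for all }n.$$
This is a closed convex subset of a countable product of intervals. Put
$$T=\{0\}\cup\{1/j\mid j\ge1\},\qquad\Omega=(T\times\{0,1\})^{\mathbb N},$$
and write the points of the compact metrizable space $\Omega$ as $\omega=(p_n,t_n)_{n\ge1}$. Let $Y$ be the set of Borel probability measures on $\Omega$ with the weak\* topology. We denote integration with respect to $y\in Y$ by $E_y$.

Define
$$\beta_n(x,\omega)=\begin{cases}w_{nj},&\text{if }p_n=1/j\text{ and }t_n=0,\\0,&\text{if }p_n=0\text{ or }t_n=1.\end{cases}$$
This function takes values in $[0,1]$ and is linear and continuous in $x$. It is continuous in $\omega$ because $w_{nj}\to0$ as $j\to\infty$. Put
$$\begin{aligned}
g_0(x,y)&=E_y\beta_1-2\sum_{n\ge1}\varepsilon_nm_n,\\
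g_{nj}(x,y)&=E_y\big[(w_{nj}-\varepsilon_nm_n-\beta_{n+1})^+\big],\\
h_n(x,y)&=E_y[t_n]\,c_{n-1}+E_y\big[p_n^2-(1-s_n)p_n\big]\,c_0-s_nc_n,
\end{aligned}$$
and
$$f(x,y)=g_0(x,y)\,c_0+\sum_{n\ge1}\Big(\kappa_nh_n(x,y)-\sum_{j\ge1}g_{nj}(x,y)\,d_{nj}\Big).\tag{2}$$

*Verification of* (i) *and* (ii). The set $J_n(x)=\{j\mid w_{nj}>\varepsilon_nm_n\}$ has at most $2^{n+3}$ elements. We have $0\le g_{nj}\le1$, and $g_{nj}(x,\cdot)=0$ for $j\notin J_n(x)$. Hence each inner sum in (2) is finite, and the $n$-th term of the series has F-norm at most $3\cdot2^{-n}+2^{n+3}4^{-n}$. The series therefore converges uniformly on $X\times Y$.

The functions $g_0,g_{nj},h_n$ are continuous and affine in $y$. Since $J_n(x)$ does not depend on $y$, (ii) follows.

By dominated convergence, these functions are also continuous in $x$. Moreover, $g_0$ and $h_n$ are affine in $x$, and $g_{nj}$ is convex in $x$. Thus the partial sums of (2) are $C$-concave in $x$, and $f(\cdot,y)$ is concave with respect to $\operatorname{cl}C$. For $x,x'\in X$ we have
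$$-\sum_jg_{nj}(x',y)\,d_{nj}\le_C-\sum_{j\in J_n(x)}g_{nj}(x',y)\,d_{nj}.$$
The right side is continuous in $x'$, and the two sides coincide at $x'=x$. Hence the left side is $C$-usc. Finite sums and uniform limits of $C$-usc functions are $C$-usc, so (i) holds.

*Verification of* (iii). Suppose that $(x,y)$ is a strong $C$-saddle point. Write $E=E_y$, $g_{nj}=g_{nj}(x,y)$ and $B_n=E\beta_n(x,\cdot)$.

To *reset* a coordinate of $\omega$ to a given value means to replace $y$ by its image under the map that assigns this value to that coordinate and leaves the others unchanged. Resetting $p_n$ to $0$, or $t_n$ to $1$, makes $\beta_n$ vanish and does not affect the other $\beta_i$. Such a change therefore does not increase $g_0$ and does not decrease any $g_{ij}$.

Each change of $x$ or $y$ made below alters only finitely many terms of (2). The resulting inequalities thus hold with respect to $C$ itself, even if $C$ is not closed.

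**Step 1.** *We have $s_n<1$ for every $n$.*

Suppose that $s_n=1$. Resetting $p_n$ to $0$ gives $y'$ with
$$f(x,y)-f(x,y')\ge_C\kappa_nE[p_n^2]\,c_0 .$$
Hence $p_n=0$ almost surely. But then replacing $s_n$ by $0$ increases $f(x,y)$ by $\kappa_nc_n$, a contradiction.

**Step 2.** *We have $m_n>0$ for some $n$.*

Suppose that all $m_n$ vanish. Then all $w_{nj}$ vanish, and $f(x,\cdot)=\sum_n\kappa_nh_n(x,\cdot)$. Resetting $t_n$ to $0$ decreases $f(x,y)$ by $\kappa_nE[t_n]c_{n-1}$. Hence $t_n=0$ almost surely.

By Step 1, the polynomial $q_n(p)=p^2-(1-s_n)p$ has a negative minimum on $T$. This minimum is attained at one or two points, none of them $0$. Resetting $p_n$ to a minimizer decreases $f(x,y)$ by
$$\kappa_n\big(Eq_n(p_n)-\min_Tq_n\big)c_0.$$
Hence $p_n$ is almost surely a minimizer. So there is a two-element set $I_n$ of positive integers such that $p_n\in\{1/j\mid j\in I_n\}$ almost surely.

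Define $x'\in X$ by $s_n'=s_n$, $m_n'=1$, $w'_{nj}=1/2$ for $j\in I_n$, and $w'_{nj}=0$ otherwise. Then $\beta_n(x',\cdot)=1/2$ almost surely for every $n$. Thus all $g_{nj}(x',y)$ vanish, and $g_0(x',y)=1/2-1/4$. It follows that $f(x',y)-f(x,y)=c_0/4$, a contradiction.

**Step 3.** *For every $N\ge1$ we have $B_N\ge\sum_{n\le N}\varepsilon_nm_n$.*

Put $r_n=Ep_n$ and $\sigma_n=\sum_jjg_{nj}$, a finite sum. The probability $\pi_{nj}$ of the event $\{p_n=1/j\}$ satisfies $\pi_{nj}\le jr_n$. By the definition of $g_{nj}$,
$$w_{nj}\le\varepsilon_nm_n+B_{n+1}+g_{nj}.$$
Therefore
$$B_n\le\sum_j\pi_{nj}w_{nj}\le\varepsilon_nm_n+B_{n+1}+r_n\sigma_n,$$
and summation gives
$$B_1\le B_N+\sum_{n<N}\varepsilon_nm_n+\sum_{n<N}r_n\sigma_n.\tag{3}$$

Let $\eta\in(0,1)$. Obtain $x'$ from $x$ by multiplying $m_n$ and all $w_{nj}$ by $1-\eta$ for $n\le N$, and by adding $\eta\sigma_n/\kappa_n$ to $s_n$ for $n<N$. By Step 1, $x'\in X$ if $\eta$ is small enough.

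For $n<N$ we have $g_{nj}(x',y)=(1-\eta)g_{nj}$, while for $n>N$ we have $g_{nj}(x',y)=g_{nj}$. Also $g_{Nj}(x',y)\le g_{Nj}$, because $((1-\eta)a-\beta)^+\le(a-\beta)^+$ for $a\in\mathbb R$ and $\beta\ge0$. Using first (1) and then (3), we obtain
$$\begin{aligned}
\frac{f(x',y)-f(x,y)}{\eta}
&\ge_C\Big(2\sum_{n\le N}\varepsilon_nm_n-B_1\Big)c_0+\sum_{n<N}\Big(\sum_jg_{nj}d_{nj}+\sigma_n(r_nc_0-c_n)\Big)\\
&\ge_C\Big(2\sum_{n\le N}\varepsilon_nm_n-B_1+\sum_{n<N}r_n\sigma_n\Big)c_0\\
&\ge_C\Big(\sum_{n\le N}\varepsilon_nm_n-B_N\Big)c_0 .
\end{aligned}$$
Since $(x,y)$ is a strong saddle point, the last coefficient cannot be positive. This proves the claim.

**Step 4.** *The contradiction.*

By Steps 2 and 3, there is $\delta>0$ such that $B_n\ge\delta$ for all large $n$. Fix $n$ with
$$B_n\ge\delta,\qquad B_{n+1}\ge\delta,\qquad\varepsilon_n\le\delta/2,\qquad\kappa_{n+1}<\delta^2/2.$$
Since $\beta_n\le\max_jw_{nj}$, there is $j$ with $w_{nj}\ge\delta$. Then $a=w_{nj}-\varepsilon_nm_n$ belongs to $[\delta/2,1]$.

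Let $y'$ be obtained by resetting $t_{n+1}$ to $1$. We have
$$g_{nj}(x,y')-g_{nj}=a-E\big[(a-\beta_{n+1})^+\big]=E\min\{a,\beta_{n+1}\}\ge aB_{n+1}\ge\delta^2/2.$$
Among the functions $h_i$, only $h_{n+1}$ changes, and it increases by $(1-Et_{n+1})c_n\le_Cc_n$. Since $d_{nj}\ge_Cc_n$, we conclude that
$$f(x,y)-f(x,y')\ge_C(\delta^2/2-\kappa_{n+1})\,c_n>_C0 .$$
This contradiction proves (iii). ∎

**Example 2.5.** Give each of the spaces $\mathbb R^{\mathbb N}$, $C(\mathbb R)$, $C^\infty(\mathbb R)$, $L^1_{\rm loc}(\mathbb R)$ and $L^0[0,1]$ its usual topology and its cone of nonnegative elements, which is closed and pointed. In each of them, every neighborhood of $0$ contains a line spanned by a nonzero nonnegative element. Hence (R) fails, and none of these cones has the strong saddle point property.

For $\mathbb R^{\mathbb N}$, we obtain a zero-sum game on compact convex sets with real criteria $f_1,f_2,\dots$. Each criterion is concave and usc in $x$, and affine and continuous in $y$. Every finite family of these criteria has a Pareto saddle point, namely a saddle point of its sum. The whole family has none. Some criterion must be unbounded on $X\times Y$, since otherwise a uniformly convergent sum with positive weights would provide a Pareto saddle point.

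## 3. SUFFICIENT CONDITIONS FOR STRONG SOLUTIONS

In this section $Z$ is an arbitrary real topological vector space, and we assume that (R) holds with a *convex* neighborhood $U$. Replacing $U$ by $U\cap(-U)$, we may take it symmetric. The set $C^\#$ may still be empty, so we shall construct a functional adapted to the given problem. Put
$$K=\{k\in C^*\mid k\le1\text{ on }U\},\qquad\rho(z)=\sup_{k\in K}k(z),\qquad\|z\|=\max\{\rho(z),\rho(-z)\}.$$
The function $\rho$ is finite, nonnegative and sublinear. It vanishes on $-C$, and $\rho\le\varepsilon$ on $\varepsilon U-C$. Thus $\|\cdot\|$ is a continuous seminorm.

**Lemma 3.1.** (i) *We have $\rho(c)>0$ for every $c\in C\setminus l(C)$.*

(ii) *For every nonempty countable set $D\subseteq Z$ there is $u\in K$ such that $u(z)<0$ whenever $z$ lies in the $\|\cdot\|$-closure of $D$ and $\rho(z)=0<\rho(-z)$.*

*Proof.* (i) Choose $t>0$ with $tc\notin U-C$. The set $U-C$ is convex and has nonempty interior. Hence there is a nonzero continuous linear functional $k$ with $k\le k(tc)$ on $U-C$. Then $k\in C^*$ and $k(tc)\ge\sup_Uk>0$. So $k/k(tc)\in K$, and $\rho(c)\ge1/t$.

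(ii) Write $D=\{z_1,z_2,\dots\}$ and choose $k_i\in K$ with $k_i(-z_i)\ge\rho(-z_i)/2$. The series $u=\sum_i2^{-i}k_i$ converges pointwise and $|u|\le1$ on $U$, so $u\in K$.

Let $z$ be as in the statement and put $\alpha=\rho(-z)$. Choose $i$ with $\|z-z_i\|<\alpha/3$. Then $k_i(-z_i)>\alpha/3$, whence $k_i(z)<0$. Since $k(z)\le\rho(z)=0$ for all $k\in K$, we get $u(z)<0$. ∎

The next lemma concerns an asymmetric distance. Part (ii) is the usual argument for the existence of efficient points by Zorn's lemma (cf. [2]). Part (iii) says that at a maximal point, approximation from one side forces approximation from both.

**Lemma 3.2.** *Let $S$ be a compact space and let $\delta:S\times S\to[0,\infty]$ satisfy $\delta(s,s'')\le\delta(s,s')+\delta(s',s'')$. Suppose that $\{s'\mid\delta(s',s)<\varepsilon\}$ is a neighborhood of $s$ for all $s\in S$ and $\varepsilon>0$. Call $s$ maximal if $\delta(s,s')=0$ implies $\delta(s',s)=0$. Then:*

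(i) *for each $n\ge1$ there is a finite set $S_n\subseteq S$ such that $\min_{s'\in S_n}\delta(s,s')<1/n$ for all $s\in S$;*

(ii) *for each $s_0\in S$ there is a maximal $s$ with $\delta(s_0,s)=0$;*

(iii) *if $s$ is maximal and $\delta(s,s_n)\to0$, then $\delta(s_n,s)\to0$.*

*Proof.* Assertion (i) follows from compactness.

The relation $s\preceq s'$ defined by $\delta(s,s')=0$ is a preorder. Each set $\{s'\mid s\preceq s'\}$ is closed. Indeed, if $s''$ is in its closure and $\varepsilon>0$, the set contains a point $s'$ with $\delta(s',s'')<\varepsilon$, and so $\delta(s,s'')<\varepsilon$. By compactness every chain has an upper bound, and Zorn's lemma gives (ii).

For (iii), suppose that $\delta(s_n,s)\ge\varepsilon>0$ along a subsequence, and let $s'$ be a cluster point of that subsequence. Along it we have $\liminf\delta(s_n,s')=0$. The triangle inequality gives $\delta(s,s')=0$, and maximality gives $\delta(s',s)=0$. Hence $\delta(s_n,s)\le\delta(s_n,s')<\varepsilon$ for some term of the subsequence, a contradiction. ∎

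For $u\in C^*$ consider the scalar problem

$$\text{(EP)}_u\qquad\text{find }\bar a\in A\text{ such that }u(\varphi(\bar a,b))\ge0\text{ for all }b\in B.$$

**Proposition 3.3.** *Let* (R) *hold with a convex neighborhood, let $A$ and $B$ be compact, and let $\varphi:A\times B\to Z$ be such that*

(i) *$\varphi$ is $C$-usc in its first variable and $C$-lsc in its second variable;*

(ii) *$\mathrm{(EP)}_u$ has a solution for every $u\in C^*$.*

*Then* (VEP) *has a solution.*

*Proof.* For each $a\in A$ define
$$\delta_a(b',b)=\rho\big(\varphi(a,b)-\varphi(a,b')\big).$$
Since $\varphi(a,\cdot)$ is $C$-lsc, Lemma 3.2 applies to $(B,\delta_a)$. It gives finite sets $B_n(a)$ such that
$$\min_{b'\in B_n(a)}\rho\big(\varphi(a,b')-\varphi(a,b)\big)<1/n\quad\text{for all }b\in B.\tag{4}$$

Next define
$$\Delta(a',a)=\sup_{b\in B}\ \inf_{b'\in B}\ \rho\big(\varphi(a',b')-\varphi(a,b)\big).$$
The subadditivity of $\rho$ gives the triangle inequality for $\Delta$. By upper semicontinuity, every $a'$ near $a$ satisfies $\rho(\varphi(a',b')-\varphi(a,b'))\le1/n$ for all $b'$ in the finite set $B_n(a)$. For such $a'$, (4) gives $\Delta(a',a)\le2/n$. Hence Lemma 3.2 applies to $(A,\Delta)$ as well. Let $A_n$ be the finite sets given by its part (i). The set
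$$D=\{\varphi(a,b)\mid n\ge1,\ a\in A_n,\ b\in B_n(a)\}$$
is countable. Choose $u\in K$ for this set by Lemma 3.1(ii).

Let $a_0$ solve $\mathrm{(EP)}_u$, and let $\bar a$ be a $\Delta$-maximal point with $\Delta(a_0,\bar a)=0$. For every $b\in B$ and $\varepsilon>0$ there is $b'$ with $\rho(\varphi(a_0,b')-\varphi(\bar a,b))<\varepsilon$. Since $u\le\rho$, it follows that
$$u(\varphi(\bar a,b))\ge0\quad\text{for all }b\in B.\tag{5}$$

We claim that $\bar a$ solves (VEP). Suppose that $\varphi(\bar a,b_0)=-c$ with $c\in C\setminus l(C)$. Choose a $\delta_{\bar a}$-maximal point $\bar b$ with $\delta_{\bar a}(b_0,\bar b)=0$, and put $z=\varphi(\bar a,\bar b)$. Then $\rho(z+c)=0$. Subadditivity and Lemma 3.1(i) give
$$\rho(z)=0,\qquad\rho(-z)\ge\rho(c)>0.\tag{6}$$

We now show that $z$ lies in the closure of $D$. Choose $a_n\in A_n$ with $\Delta(\bar a,a_n)<1/n$. By Lemma 3.2(iii), $\Delta(a_n,\bar a)\to0$. Together with (4), this yields $b_n\in B_n(a_n)$ such that the points $z_n=\varphi(a_n,b_n)\in D$ satisfy
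$$\rho(z_n-z)\to0.\tag{7}$$
Since $\Delta(\bar a,a_n)<1/n$, there are also $b_n'\in B$ with
$$\rho\big(\varphi(\bar a,b_n')-z_n\big)<1/n.\tag{8}$$
By (7) and (8), $\delta_{\bar a}(\bar b,b_n')\to0$. A second use of Lemma 3.2(iii) gives $\rho(z-\varphi(\bar a,b_n'))\to0$. With (8), this implies $\rho(z-z_n)\to0$.

Thus $\|z-z_n\|\to0$. By (6) and the choice of $u$ we have $u(z)<0$, contrary to (5). ∎

## 4. APPLICATIONS TO CONE-SADDLE POINTS

We use the following form of Fan's minimax theorem [5], stated in [3, Corollary 2.10]. *Let $A$ be compact, and let $\psi:A\times B\to\mathbb R$ be usc in its first variable and $\mathbb R_+$-subconcavelike-subconvexlike. If $\sup_{a}\psi(a,b)\ge0$ for every $b\in B$, then some $\bar a\in A$ satisfies $\psi(\bar a,b)\ge0$ for all $b\in B$.*

**Proposition 4.1.** *Let $C$ be a convex cone in a topological vector space. If* (R) *holds with a convex neighborhood, then $C$ has the strong saddle point property.*

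*Proof.* Let $f$ be as in Definition 2.3. Following [3, Proposition 4.2], put $A=B=X\times Y$ and
$$\varphi\big((x,y),(x',y')\big)=f(x,y')-f(x',y).$$
This function is $C$-usc and $C$-subconcavelike in its first variable. Since $\varphi(a,b)=-\varphi(b,a)$, it is also $C$-lsc in its second variable and $C$-subconcavelike-subconvexlike. Moreover, $\varphi(b,b)=0$. The quoted result therefore applies to $u\circ\varphi$ for every $u\in C^*$.

By Proposition 3.3, (VEP) has a solution $(\bar x,\bar y)$. Taking first $y'=\bar y$ and then $x'=\bar x$ shows that it solves (SP). ∎

We can now answer the question of the introduction in Fréchet spaces.

**Theorem 4.2.** *Let $C$ be a convex cone in a Fréchet space $Z$. The following assertions are equivalent:*

(i) *$C$ has the strong saddle point property;*

(ii) *whenever $X,Y$ are compact convex metrizable subsets of locally convex spaces, every $f:X\times Y\to Z$ satisfying* (i) *and* (ii) *of Theorem 2.4 has a strong $C$-saddle point;*

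(iii) *$C$ satisfies* (R);

(iv) *for every sequence $(c_n)$ in $C\setminus l(C)$ there is $u\in C^*$ with $u(c_n)>0$ for all $n$.*

*If $Z$ is separable, they are also equivalent to*

(v) *$C^\#\ne\emptyset$.*

*Proof.* Remark 2.2 gives (i)⇒(ii), and Theorem 2.4 gives (ii)⇒(iii). By local convexity, the neighborhood in (R) can be taken convex. Hence Proposition 4.1 gives (iii)⇒(i).

Assume (iii). Lemma 3.1 with $D=\{-c_n\mid n\ge1\}$ gives (iv). If $Z$ is separable, the same lemma with $D$ dense in $Z$ gives (v). Clearly (v) implies (iv).

Finally, suppose that (iii) fails. Let $(U_n)$ be a base of neighborhoods of $0$, and choose $c_n\in C\setminus l(C)$ with $\mathbb R_+c_n\subseteq U_n-C$. Every $u\in C^*$ is bounded above on some $U_n$, hence on $U_n-C$. For that $n$ we have $u(c_n)=0$. Thus (iv) fails. ∎

**Corollary 4.3.** *A Fréchet space is normable if and only if each of its closed convex cones has the strong saddle point property.*

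*Proof.* Let $Z$ be normed, with unit ball $U$, and let $C$ be closed. If $\mathbb R_+c\subseteq U-C$, then $c\in\operatorname{cl}(-C)=-C$. Hence (R) holds, and Theorem 4.2 applies.

If $Z$ is not normable, a theorem of Eidelheit [4] provides a continuous linear surjection $Q:Z\to\mathbb R^{\mathbb N}$. The cone $C=Q^{-1}(\mathbb R^{\mathbb N}_+)$ is closed and convex. Let $U$ be a neighborhood of $0$. Since $Q$ is open, $Q(U)$ contains the line spanned by some unit vector $e_n$. Choose $c$ with $Qc=e_n$. Then $c\in C\setminus l(C)$ and
$$\mathbb R_+c\subseteq U+\ker Q\subseteq U-C.$$
Thus (R) fails, and so does the strong saddle point property. ∎

**Example 4.4.** Separability is needed for assertion (v). Let $\Gamma$ be uncountable and let $C$ be the positive cone of $\ell^\infty(\Gamma)$. By Corollary 4.3, $C$ has the strong saddle point property. However, every $u\in C^*$ satisfies $\sum_{\gamma}u(e_\gamma)\le u(\mathbf 1)$, where the $e_\gamma$ are the unit vectors. So $u$ vanishes on all but countably many of them, and $C^\#=\emptyset$.

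We finish with the setting of [3], in which $C$ has interior points and $Z$ is arbitrary.

**Theorem 4.5.** *Let $C$ be a convex cone with nonempty interior in a topological vector space. The following assertions are equivalent:*

(i) *$C$ has the strong saddle point property;*

(ii) *$C$ satisfies* (R);

(iii) *$C\cap(-\operatorname{cl}C)=l(C)$.*

*In particular, they hold if $C$ is closed.*

*Proof.* Fix $e\in\operatorname{int}C$. The set $U=e-C$ is a convex neighborhood of $0$, and $U-C=U$. If $\mathbb R_+c\subseteq U$, then $e/t-c\in C$ for all $t>0$, so $-c\in\operatorname{cl}C$. Hence (iii) implies (R) with a convex neighborhood. By Proposition 4.1, it also implies (i).

Suppose that (iii) fails, and choose $c\in C\setminus l(C)$ with $-c\in\operatorname{cl}C$. Then $\mathbb R_+c\subseteq\operatorname{cl}(-C)\subseteq V-C$ for every neighborhood $V$ of $0$, so (ii) fails.

To see that (i) fails, we use a lexicographic game of the kind considered in [6]:
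$$f(x,y)=xy\,e-(x+y)\,c,\qquad x,y\in[0,1].$$
Since $C\neq Z$, we have $\operatorname{int}C\subseteq C\setminus l(C)$. Also $te-c\in\operatorname{int}C$ for every $t>0$. Consequently, a strong saddle point $(x,y)$ would satisfy
$$y>0\Rightarrow x=1,\qquad y=0\Rightarrow x=0,\qquad x>0\Rightarrow y=0,\qquad x=0\Rightarrow y=1.$$
These four conditions are inconsistent. ∎

**Remark 4.6.** By Theorem 2.4, condition (R) is necessary in every F-space. We have proved it sufficient only when it holds with a convex neighborhood. We do not know whether it is sufficient in every F-space, for instance for the positive cone of $L^p[0,1]$ with $0<p<1$.
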